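# A SHORT PROOF OF THE LAI–ROBBINS THEOREM ON ADAPTIVE STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Suppose the root $\theta$ of a regression function $M$ is sought by the scheme $x_{n+1}=x_n-y_n/(nb_n)$. Assume the usual sign and growth conditions on $M$, a slope $M'(\theta)=\beta>0$, centered i.i.d. errors of finite variance, and predictable $b_n>0$ tending to a constant $b>0$. Lai and Robbins found the asymptotic behavior of $x_n$ and of the cost $\sum_1^n(x_i-\theta)^2$ for $b<2\beta$ and, under rate conditions on $M$ and $b_n$, for $b\ge2\beta$. We derive their whole theorem from one Skorokhod embedding and one deterministic inequality. For $b<2\beta$ the argument also removes two extra hypotheses from their result on the cost when $b_n$ is only approximately predictable.

*AMS subject classifications.* Primary 62L20; secondary 60F05, 60F15.

*Key words and phrases.* Adaptive stochastic approximation, logarithmic cost, asymptotic normality, iterated logarithm, Skorokhod embedding.

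## 1. Introduction

Let responses $y_i$ be observed at levels $x_i$ according to

$$y_i=M(x_i)+\varepsilon_i,\qquad i=1,2,\dots,\tag{1.1}$$

with i.i.d. errors such that $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma^2<\infty$. Our standing assumptions on the Borel function $M$ are

$$M(\theta)=0,\qquad \beta=M'(\theta)\text{ exists},\qquad \beta>0;\tag{1.2}$$

$$\inf\{(x-\theta)M(x):h\le|x-\theta|\le1/h\}>0\quad\text{whenever }0<h<1;\tag{1.3}$$

$$|M(x)|\le c|x|+d\quad\text{for all }x,\text{ with constants }c,d>0.\tag{1.4}$$

If $x_i$ is a dose and $\theta$ the ideal dose, it matters both how near the latest level is to $\theta$ and how much the earlier patients have lost. Lai and Robbins [11] measure this loss by the *cost* $C_n=\sum_1^n(x_i-\theta)^2$. They study the Robbins–Monro scheme [15] in the form

$$x_{n+1}=x_n-y_n/(nb_n),\tag{1.5}$$

where $x_1$ is independent of the errors and $b_n>0$ is an estimate of $\beta$. They call the scheme *quasi-adaptive* if $b_n$ tends almost surely to a positive constant $b$.

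The linear case shows what to expect. If $M(x)=\beta(x-\theta)$ and $b_n\equiv\beta$, then (1.5), multiplied by $n$, telescopes to

$$n(\theta-x_{n+1})=\sum_1^n\varepsilon_k/\beta.\tag{1.6}$$

Every question about the scheme is then a question about a random walk. We shall show that an approximate form of (1.6) suffices for the general case, which is described by the following theorem. Here $\mathcal F_n$ is the $\sigma$-field generated by $x_1,\varepsilon_1,\dots,\varepsilon_n$, and $\to_{\mathcal L}$ is convergence in law.

**THEOREM 1.** *Assume (1.1)–(1.5), where each $b_n$ is positive and $\mathcal F_{n-1}$-measurable, and $b_n\to b$ a.s. for a constant $b>0$.*

(i) *If $b<2\beta$, then with $V=\sigma^2/\{b(2\beta-b)\}$,*

$$n^{1/2}(x_n-\theta)\to_{\mathcal L}N(0,V),\tag{1.7}$$

$$\limsup_{n\to\infty}\ n^{1/2}|x_n-\theta|/(2\log\log n)^{1/2}=V^{1/2}\quad\text{a.s.},\tag{1.8}$$

$$C_n/\log n\to V\quad\text{a.s.}\tag{1.9}$$

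(ii) *Let $b>2\beta$, and suppose that for some constants $\eta,\lambda>0$,*

$$M(x)=\beta(x-\theta)+O(|x-\theta|^{1+\eta})\ \text{ as }x\to\theta,\qquad b_n-b=o(n^{-\lambda})\ \text{ a.s.}\tag{1.10}$$

*Then $n^{\beta/b}(x_n-\theta)$ converges a.s. to a finite random variable $z$, and*

$$C_n/n^{1-2\beta/b}\to z^2/(1-2\beta/b)\quad\text{a.s.}\tag{1.11}$$

(iii) *If $b=2\beta$ and (1.10) holds, then, with $w$ a standard Wiener process,*

$$\Big(\frac n{\log n}\Big)^{1/2}(x_n-\theta)\to_{\mathcal L}N\Big(0,\frac{\sigma^2}{b^2}\Big),\qquad \frac{C_n}{(\log n)^2}\to_{\mathcal L}\frac{\sigma^2}{b^2}\int_0^1w^2(t)\,dt.\tag{1.12}$$

(iv) *Let $b<2\beta$, and let $b_n^*$ be any positive random variables such that*

$$b_n^*-b_n=o(n^{-1/2}v_n)\quad\text{a.s.},\tag{1.13}$$

*where the $v_n$ are positive and i.i.d. with $Ev_1^2<\infty$. Then (1.7)–(1.9) hold for the scheme that uses $b_n^*$ in place of $b_n$.*

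This is the main result, Theorem 4, of [11], and it contains Theorems 1 and 2 of that paper. Part (iv) is stronger than the original. To obtain (1.9) for $b_n^*$, Lai and Robbins require the smaller error $o((n\log\log n)^{-1/2}v_n)$ in (1.13), and also that $b_n^*$ be $\mathcal F_{n+m}$-measurable for a fixed $m$. Neither condition is needed here.

The proof in [11], which builds on Gaposhkin and Krasulina [6], solves the recursion exactly by means of a random integrating factor. The slowly varying part of this factor then has to be carried through every step. The laws (1.7) and (1.8) are taken from the companion paper [10], and (1.9) is obtained by expanding the cost into martingale transforms. In part (iv) the factor is no longer predictable, so the martingale structure has to be rebuilt, in (2.51)–(2.64) of [11].

Later work has extended parts of the theorem. Wei [17] treats multivariate adaptive schemes. Pelletier [13] proves iterated logarithm and quadratic strong laws under moments of order greater than two. Renlund [14], following Fabian [4], and Zhang [18] give general central limit theorems. Zhang also gives an almost sure Gaussian approximation, but it requires rate conditions that part (i) does not provide.

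We use the *nonrandom* factor $n^{\beta/b}$ and do not solve the recursion. The problem then splits into two independent pieces. In Section 2 we write a weighted sum of the errors as a Wiener process read at random times, and obtain its limit laws from that one representation. In Section 3 we compare the scheme with this sum by a deterministic inequality. No slowly varying sequences, martingale limit theorems or results of [10] and [11] are used. Since measurability plays no role in the comparison, part (iv) has the same proof as part (i).

## 2. Asymptotic properties of weighted sums of the errors

In this section $b_n$ and $b$ are as in Theorem 1, $a$ is any real number, and

$$S_n=\sum_1^nk^{a-1}\varepsilon_k/b_k.\tag{2.1}$$

**THEOREM 2.** (i) *Let $a>\frac12$, $Z_n=n^{1/2-a}S_n$ and $V=\sigma^2/\{b^2(2a-1)\}$. Then*

$$Z_n\to_{\mathcal L}N(0,V),\tag{2.2}$$

$$\limsup_{n\to\infty}|Z_n|/(2\log\log n)^{1/2}=V^{1/2}\quad\text{a.s.},\tag{2.3}$$

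$$(\log n)^{-1}\sum_1^nZ_k^2/k\to V\quad\text{a.s.},\tag{2.4}$$

*and for each $\kappa>0$,*

$$A_n=n^{-\kappa}\sum_1^nk^{\kappa-1}|Z_k|\quad\text{is bounded in probability.}\tag{2.5}$$

(ii) *If $a<\frac12$, then $S_n$ converges a.s.*

(iii) *If $a=\frac12$, then $S_n=O(\log n)$ a.s., and*

$$\frac{S_n}{(\log n)^{1/2}}\to_{\mathcal L}N\Big(0,\frac{\sigma^2}{b^2}\Big),\qquad\frac1{(\log n)^2}\sum_1^n\frac{S_k^2}k\to_{\mathcal L}\frac{\sigma^2}{b^2}\int_0^1w^2(t)\,dt.\tag{2.6}$$

(iv) *Parts (i) and (ii) remain true if the $b_k$ in (2.1) are replaced by the $b_k^*$ of Theorem 1(iv).*

REMARKS. The use of an embedding to transfer the iterated logarithm law goes back to Strassen [16]. Fisher [5] embeds weighted i.i.d. sums. Coletti, Gava and Schütz [3] obtain the analogues of (2.2) and (2.3) for the elephant random walk in much the way we do. Treating logarithmic averages by the ergodic theorem is a device from the almost sure central limit theorem [2], [9]; see [19] for related strong laws derived from Gaussian approximation. The scaling argument for (2.6) parallels that of [11].

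Besides the strong law of large numbers and the elementary properties of a standard Wiener process $W$, we need three classical facts (see [7] and Chapter 5 of [12]).

- **(A)** (Skorokhod.) There is a stopping time $\tau=\tau(W)$ for the filtration of $W$ such that $E\tau=\sigma^2$ and $W(\tau)$ has the law of $\varepsilon_1$.
- **(B)** (Khinchin.) $\limsup_{t\to\infty}|W(t)|/\phi(t)=1$ a.s., where $\phi(t)=(2t\log\log t)^{1/2}$.
- **(C)** The Ornstein–Uhlenbeck process $U(u)=e^{-u/2}W(e^u)$ is stationary and ergodic. Thus $t^{-1}\int_0^tF(U(u+\cdot))\,du\to EF(U)$ a.s. for each integrable functional $F$.

The first of our two lemmas is a familiar form of the strong law (compare Lemma 2 of [11]).

**LEMMA 1.** *Let $\zeta_k\ge0$ be i.i.d. with finite mean $\mu$, and let $g_k$ be any random variables tending a.s. to a constant $g$. With probability 1, $\sum k^pg_k\zeta_k$ converges absolutely if $p<-1$, while*

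$$\sum_1^nk^pg_k\zeta_k=(g\mu+o(1))\sum_1^nk^p\qquad\text{if }p\ge-1.$$

PROOF. Because $\zeta_k\ge0$, it is enough to treat $g_k\equiv1$. For $p<-1$ the series has finite mean. For $p\ge-1$, put $G_k=\sum_1^k(\zeta_j-\mu)$, which is $o(k)$ a.s. Then

$$\sum_1^nk^p(\zeta_k-\mu)=n^pG_n+\sum_1^{n-1}\{k^p-(k+1)^p\}G_k=o\Big(\sum_1^nk^p\Big).\qquad\square$$

**LEMMA 2.** *Without changing their joint law, one can define $x_1,\varepsilon_1,\varepsilon_2,\dots$ together with a standard Wiener process $W$ and i.i.d. variables $\tau_k\ge0$ of mean $\sigma^2$, so that*

$$S_n=W(T_n),\qquad T_n=\sum_1^nk^{2a-2}\tau_k/b_k^2.\tag{2.7}$$

PROOF. Take $W$ independent of $x_1$, use the filtration they generate, and put $T_0=0$. Suppose that the stopping time $T_{k-1}$ has been defined, and that $\varepsilon_1,\dots,\varepsilon_{k-1}$ are determined by the past at that time. Then so is $H=k^{a-1}/b_k>0$, since $b_k$ is a Borel function of $x_1,\varepsilon_1,\dots,\varepsilon_{k-1}$. By the strong Markov property and scaling,

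$$B(t)=H^{-1}\{W(T_{k-1}+H^2t)-W(T_{k-1})\}$$

is a standard Wiener process independent of that past. Using (A), set $\tau_k=\tau(B)$, $\varepsilon_k=B(\tau_k)$ and $T_k=T_{k-1}+H^2\tau_k$. Then $T_k$ is a stopping time and $W(T_k)-W(T_{k-1})=H\varepsilon_k$. The pair $(\tau_k,\varepsilon_k)$ is determined by the past at $T_k$, is independent of the past at $T_{k-1}$, and has the same law for all $k$. Hence these pairs are i.i.d. and independent of $x_1$. $\square$

Parts (i)–(iii) of Theorem 2 concern only the law of the sequence $\{S_n\}$, and they are trivial if $\sigma=0$. In proving them we therefore assume (2.7) and $\sigma>0$.

For $L>0$ write $w_L(t)=L^{-1/2}W(Lt)$. This is a standard Wiener process, so the law of its modulus of continuity does not depend on $L$. Consequently, on a bounded interval, a random change of its argument that is uniformly $o(1)$ as $L\to\infty$ changes its value by an amount that is uniformly $o_P(1)$.

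PROOF OF THEOREM 2(i). Let $\rho=2a-1$. By Lemma 1,

$$T_n\sim Vn^\rho\quad\text{a.s.}\tag{2.8}$$

With $L=n^\rho$ we get $Z_n=w_L(T_n/L)=w_L(V)+o_P(1)$, which proves (2.2). Also, almost surely $|Z_n|\le Y_n=\max_{t\le2V}|w_L(t)|$ for all large $n$. The $Y_n$ have a common finite mean, so $n^{-\kappa}\sum_1^nk^{\kappa-1}Y_k$ has bounded mean. This proves (2.5).

By (2.8), assertion (2.3) says that $\limsup|W(T_n)|/\phi(T_n)=1$. The upper bound is immediate from (B). For the lower bound, fix $q>1$ and let $I_j=[q^j,q^{j+1}]$. The reflection principle gives

$$P\Big[\max_{t\in I_j}|W(t)-W(q^j)|>2\{(q-1)q^j\log j\}^{1/2}\Big]\le2j^{-2}.$$

So, almost surely, for all large $j$ the oscillation of $W$ on $I_j$ is at most $3(q-1)^{1/2}\phi(q^j)$. For large $j$ the interval $I_j$ also contains some $T_n$, because $T_n\to\infty$ and $T_{n+1}/T_n\to1$. By (B), the upper limit in question is therefore at least $q^{-1/2}\{1-3(q-1)^{1/2}\}$. Let $q\downarrow1$ along a sequence.

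To prove (2.4), note that $Z_k^2=k^{-\rho}T_k\,U^2(\log T_k)$. Fix $0<h<1$, and let $F_h^-(u)$ and $F_h^+(u)$ be the minimum and maximum of $U^2$ on $[u-h,u+h]$. Put $u(t)=\log(Vt^\rho)$. By (2.8), for all large $k$ and all $t\in[k,k+1]$,

$$(1-h)V\,\frac{F_h^-(u(t))}t\le\frac{Z_k^2}k\le(1+h)V\,\frac{F_h^+(u(t))}t.$$

Integrate over $t\in[k,k+1]$ and sum over $k$. Since $dt/t=du/\rho$, fact (C) shows that every limit point of the left side of (2.4) lies between $(1-h)V\,EF_h^-(0)$ and $(1+h)V\,EF_h^+(0)$. As $h\downarrow0$, both bounds tend to $V\,EU^2(0)=V$ by dominated convergence. $\square$

PROOF OF THEOREM 2(ii). By Lemma 1, $T_n$ has a finite limit a.s., and $W$ is continuous. $\square$

PROOF OF THEOREM 2(iii). Let $s=\sigma/b$ and $L=\log n$. Lemma 1 gives $T_n\sim s^2L$ a.s., so $S_n=O(L)$ by (B). It also follows that $T_{[n^u]}/L\to s^2u$ for $0\le u\le1$, and this convergence is uniform by monotonicity. Hence

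$$\sup_{0\le u\le1}\big|L^{-1/2}S_{[n^u]}-w_L(s^2u)\big|\to_P0,$$

where the process $w_L(s^2u)$ has the law of $s\,w(u)$. Taking $u=1$ gives the first half of (2.6). Squaring and integrating gives the second, because

$$L^{-1}\int_0^1S_{[n^u]}^2\,du=L^{-2}\sum_1^{n-1}S_k^2\log(1+1/k)=L^{-2}\sum_1^nS_k^2/k+o(1)\quad\text{a.s.}\qquad\square$$

PROOF OF THEOREM 2(iv). We return to the original probability space. Since $Ev_1^2<\infty$, we have $v_n=o(n^{1/2})$ and so $b_n^*\to b$ a.s. By (1.13) and the inequality $v_k|\varepsilon_k|\le v_k^2+\varepsilon_k^2$, the replacement changes the $k$th term of (2.1) by

$$o(k^{a-3/2})(v_k^2+\varepsilon_k^2)\quad\text{a.s.}$$

Apply Lemma 1 with $g=0$ to $v_k^2$ and to $\varepsilon_k^2$ separately. If $a<\frac12$, the changes are absolutely summable. If $a>\frac12$, they alter $Z_n$ by $o(1)$ a.s. This preserves (2.2), (2.3) and (2.5), and by Minkowski's inequality it preserves (2.4). $\square$

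## 3. Comparison of the scheme with the weighted sums

The two lemmas of this section are deterministic. In them, $x_n$, $\varepsilon_n$ and $b_n>0$ are real numbers satisfying (1.1) and (1.5), the function $M$ satisfies (1.2)–(1.4), and

$$b_n\to b>0,\qquad\sum_1^\infty\varepsilon_n/(nb_n)\ \text{ converges}.\tag{3.1}$$

In their proofs we translate the origin so that $\theta=0$. The first lemma is essentially due to Blum [1].

**LEMMA 3.** *Under (3.1), $x_n\to\theta$.*

PROOF. Put $\gamma_n=1/(nb_n)$ and $u_n=x_n-\sum_{k\ge n}\gamma_k\varepsilon_k$, so that $u_{n+1}=u_n-\gamma_nM(x_n)$. Fix $h>0$. For all large $n$ we have $|x_n-u_n|\le h/2$ and, by (1.4), $\gamma_n|M(x_n)|\le\max(|u_n|,h)$. For such $n$, if $|u_n|<h$ then $|u_{n+1}|<2h$. If instead $|u_n|\ge h$, then $M(x_n)$ has the sign of $u_n$ by (1.3), and

$$|u_{n+1}|=|u_n|-\gamma_n|M(x_n)|.$$

The second alternative cannot hold for all large $n$. If it did, $|x_n|$ would stay in a compact subset of $(0,\infty)$, and (1.3) together with $\sum\gamma_n=\infty$ would make $|u_n|$ negative. So $|u_n|<h$ for some large $n$, and $|u_n|<2h$ from then on. Since $h$ is arbitrary, $u_n\to0$ and $x_n\to0$. $\square$

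From now on $S_n$ is given by (2.1) with $a=\beta/b$, and

$$X_n=n^a(\theta-x_{n+1}),\qquad D_n=X_n-S_n.$$

In the linear case (1.6), $D_n=0$. The next lemma takes the place of that identity.

**LEMMA 4.** *Assume (3.1).*

(i) *There are numbers $\delta_n\to0$ such that, for each $\kappa>0$ and some finite $K=K(\kappa)$,*

$$|D_n|\le n^\kappa\Big(K+\sum_1^nk^{-1-\kappa}|\delta_kS_k|\Big)\qquad\text{for all }n.\tag{3.2}$$

(ii) *If also (1.10) holds and $S_n=O(\log n)$, then $D_n$ has a finite limit.*

PROOF. By Lemma 3 and (1.2) we may write $M(x_n)/b_n=a_nx_n$ with $a_n\to a$. Define $\delta_n$ by

$$1+\frac{\delta_n}n=\Big(1+\frac1n\Big)^a\Big(1-\frac{a_{n+1}}{n+1}\Big).$$

Then $\delta_n=a-a_{n+1}+O(1/n)\to0$. The recursion (1.5) becomes $X_{n+1}=(1+\delta_n/n)X_n+S_{n+1}-S_n$, that is,

$$D_{n+1}-D_n=\delta_nX_n/n=\delta_n(D_n+S_n)/n.\tag{3.3}$$

For large $n$ we have $1+|\delta_n|/n\le(1+1/n)^\kappa$, and hence

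$$(n+1)^{-\kappa}|D_{n+1}|\le n^{-\kappa}|D_n|+n^{-1-\kappa}|\delta_nS_n|.$$

Summing these inequalities proves (i).

In case (ii), (3.2) gives $X_n=O(n^\kappa)$ for every $\kappa>0$. In particular $x_n=O(n^{-a/2})$. By (1.10), $a_n-a=O(|x_n|^\eta+n^{-\lambda})$, so $\delta_n=O(n^{-p})$ for some $p>0$. Taking $\kappa=p/2$, we see that the increments (3.3) are absolutely summable. $\square$

REMARK. Comparing a scheme with its linear part is an old idea; see Fabian [4], Kersting [8] and Renlund [14]. The two-step argument for (ii), in which a crude rate is fed back into the remainder, appears in Zhang [18]. What shortens the proof here is that the single pathwise bound (3.2) serves for all three ranges of $b$, and for the cost as well as for $x_n$.

Theorem 2(ii), applied with exponent $0$ in place of $a$, shows that (3.1) holds a.s. under the hypotheses of Theorem 1. Lemma 4 thus applies to almost every sample path. We shall also use the identity

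$$C_{n+1}=(x_1-\theta)^2+\sum_1^nk^{-2a}X_k^2.\tag{3.4}$$

PROOF OF THEOREM 1(i). Here $a>\frac12$, and the two definitions of $V$ agree. Take $\kappa=\frac12(a-\frac12)$ and $R_n=n^{-2\kappa}D_n$. Then $n^{1/2}(\theta-x_{n+1})=Z_n+R_n$, and (3.2) reads

$$|R_n|\le n^{-\kappa}\Big(K+\sum_1^nk^{\kappa-1}|\delta_kZ_k|\Big).\tag{3.5}$$

We show that $R_n$ is negligible in each of the three senses required, using $\delta_k\to0$ and $\sum_1^nk^{\kappa-1}=O(n^\kappa)$.

First, for each $h>0$, (3.5) gives $|R_n|\le hA_n+o(1)$ a.s. Hence $R_n\to_P0$ by (2.5), and (1.7) follows from (2.2).

Second, (3.5) and (2.3) give

$$R_n=O\big(1+\max_{k\le n}|\delta_kZ_k|\big)=o\big((\log\log n)^{1/2}\big)\quad\text{a.s.}$$

Hence (1.8) follows from (2.3).

Third, the Schwarz inequality applied to (3.5) gives $R_n^2=O(n^{-\kappa})\big(1+\sum_1^nk^{\kappa-1}\delta_k^2Z_k^2\big)$. Since $\sum_{n\ge k}n^{-1-\kappa}=O(k^{-\kappa})$, changing the order of summation and using (2.4) yields

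$$\sum_1^NR_n^2/n=O\Big(1+\sum_1^N\delta_k^2Z_k^2/k\Big)=o(\log N)\quad\text{a.s.}$$

The sum in (3.4) is $\sum_1^n(Z_k+R_k)^2/k$, so (1.9) follows from (2.4) and Minkowski's inequality. $\square$

PROOF OF THEOREM 1(ii). Here $a<\frac12$. Almost surely $S_n$ converges by Theorem 2(ii), and then $D_n$ converges by Lemma 4(ii). Thus $n^a(x_n-\theta)\to z=-\lim X_n$, and (1.11) follows from (3.4). $\square$

PROOF OF THEOREM 1(iii). Here $a=\frac12$. Theorem 2(iii) and Lemma 4(ii) give $X_n=S_n+O(1)$ a.s. By Minkowski's inequality,

$$\Big(\sum_1^nX_k^2/k\Big)^{1/2}=\Big(\sum_1^nS_k^2/k\Big)^{1/2}+O\big((\log n)^{1/2}\big)\quad\text{a.s.}$$

Both statements in (1.12) now follow from (2.6) and (3.4). $\square$

PROOF OF THEOREM 1(iv). The only probabilistic facts used in proving part (i) were (3.1) and (2.2)–(2.5). We have seen that $b_n^*\to b$ a.s., and Theorem 2(iv) supplies the rest of these facts for $b_n^*$. The proof of part (i) therefore applies unchanged. $\square$
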